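\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newdefinition{rmk}{Remark}
\newdefinition{example}{Example}
\newdefinition{definition}{Definition}
\newcommand{\cmp}[1]{\langle #1\rangle}
\newcommand{\nrm}[1]{\|#1\|_\infty}

\begin{document}

\begin{frontmatter}

\title{Sharp infinity norm bounds for the inverse of Nekrasov matrices
with prescribed row data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The bounds of Li et al.\ (2014) and Kolotilina (2013) for the infinity norm
of the inverse of a Nekrasov matrix $A$ are functions of the $3n$ numbers
$|a_{ii}|$, $h_i(A)$, $z_i(A)$. We determine the best possible bound that
depends only on these numbers. We also determine the best possible bound that
depends only on the moduli of the lower triangular part and the absolute row
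sums of the strictly upper triangular part. Each is the least value of a
parameter that passes an $O(n^2)$ test, and can be approximated from above by
bisection. A third test refines the quasi-Nekrasov bound and the scaling
bounds. The refinement is strict if $A$ has no zero entry and the starting
bound exceeds the norm of the inverse of the comparison matrix. For
$\mathrm{tridiag}(-1,2,-1)$, the bounds of Li et al.\ and of Kolotilina grow
exponentially with $n$, whereas our second and third bounds are within a
factor $4$ of the exact norm.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $n\ge2$ and $N=\{1,\ldots,n\}$, let $E$ be the identity matrix, and let
$e=(1,\ldots,1)^T$. Inequalities between vectors or matrices are understood
entrywise. The comparison matrix of $A=[a_{ij}]\in\mathbb C^{n,n}$ is
\[ \cmp A=D-L-U, \]
where $D$, $L$, $U$ are the diagonal, strictly lower and strictly upper
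triangular parts of $|A|=[|a_{ij}|]$. If $\cmp A^{-1}$ exists and is
nonnegative, then $A$ is an $H$-matrix. Bounds for $\nrm{A^{-1}}$ on
subclasses of $H$-matrices enter the convergence analysis of splitting methods
and the estimation of condition numbers. The classical one is Varah's bound
\cite{Va}
\[ \nrm{A^{-1}}\le \max_{i\in N}\frac1{[\cmp Ae]_i}, \]
which requires $A$ to be strictly diagonally dominant (SDD), that is,
$\cmp Ae>0$. We are concerned with the following larger class.

\begin{definition}
For a matrix $A\in\mathbb C^{n,n}$ with nonzero diagonal entries, define
recursively
\[ h_i(A)=\sum_{j<i}\frac{|a_{ij}|}{|a_{jj}|}h_j(A)+\sum_{j>i}|a_{ij}|,
\qquad z_i(A)=\sum_{j<i}\frac{|a_{ij}|}{|a_{jj}|}z_j(A)+1 . \]
If $h_i(A)<|a_{ii}|$ for all $i\in N$, then $A$ is a Nekrasov matrix.
\end{definition}

We write $d_i=|a_{ii}|$, $h_i=h_i(A)$ and $z_i=z_i(A)$. Cvetkovi\'c et al.\
\cite{Cv} gave two bounds for $\nrm{A^{-1}}$ in terms of these numbers. They
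are the case $\lambda=1$ of the next theorem, due to Li, Pei, Gao and Li, who
also found the best $\lambda$.

\begin{thm}\emph{\cite[Theorem 7]{LPGL}}\label{thLi}
If $A$ is a Nekrasov matrix and $\lambda>h_1/d_1$, then
\[ \nrm{A^{-1}}\le
\frac{\max\{\lambda,1\}\max_{i\in N}(z_i/d_i)}
{\min\{\lambda-h_1/d_1,\ \min_{i\ne1}(1-h_i/d_i)\}} \]
and
\[ \nrm{A^{-1}}\le
\frac{\max\{\lambda,1\}\max_{i\in N}z_i}
{\min\{\lambda d_1-h_1,\ \min_{i\ne1}(d_i-h_i)\}} . \]
\end{thm}

Kolotilina sharpened the bounds of \cite{Cv} in another way.

\begin{thm}\emph{\cite{Ko1}}\label{thKo}
If $A$ is a Nekrasov matrix, then
\[ \nrm{A^{-1}}\le K=\max_{i\in N}\kappa_i,
\qquad\text{where }\kappa_i=\frac{z_i}{d_i-h_i}. \]
\end{thm}

Several later bounds use more information about $A$. They can be put in a
common form (compare \cite{Ko3}). If $\cmp A=M-R$ with $M^{-1}\ge0$ and
$R\ge0$, and $s>0$ is a vector with $M^{-1}\cmp As>0$, then
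\begin{equation}\label{beta}
\nrm{A^{-1}}\le\beta(M,s)
=\nrm s\max_{i\in N}\frac{[M^{-1}e]_i}{[M^{-1}\cmp As]_i}.
\end{equation}
Varah's bound is $\beta(D,e)$, and $K=\beta(D-L,e)$. Kolotilina's
quasi-Nekrasov bound \cite{Ko2} is
\[ K_Q=\beta(M_Q,e),\qquad M_Q=(D-L)D^{-1}(D-U). \]
It applies to every Nekrasov matrix and satisfies $K_Q\le K$. Applying Varah's
bound or Theorem \ref{thKo} to $A\,\mathrm{diag}(s)$ gives the scaling bounds
$\beta(D,s)$ and $\beta(D-L,s)$. Orera and Pe\~na \cite{OP} developed the
scaling approach with $s_i=(h_i+\varepsilon_i)/d_i$ for suitable
$\varepsilon_i\ge0$. For other refinements see \cite{GLL,GL,WLZL}.

In this paper we find how far the data of Theorems \ref{thLi} and \ref{thKo}
can be pushed, and then go beyond those data. We give three tests for a
parameter $\mu$ to be an upper bound for $\nrm{A^{-1}}$, each costing $O(n^2)$
operations. For every Nekrasov matrix, the least accepted values satisfy
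\[ \nrm{A^{-1}}\le\mu_3\le\mu_2\le\mu_1\le K . \]
The number $\mu_1$ is the exact maximum of $\nrm{B^{-1}}$ over all $B$ with
the same $d_i,h_i,z_i$ as $A$. It is therefore the best possible replacement
for Theorems \ref{thLi} and \ref{thKo}. The number $\mu_2$ is the exact
maximum when the $|a_{ij}|$ with $j\le i$ and the sums $\sum_{j>i}|a_{ij}|$
are prescribed. The third test can be started from any bound of the form
(\ref{beta}). Then $\mu_3\le\beta(M,s)$, and the inequality is strict if $A$
has no zero entry and $\beta(M,s)>\nrm{\cmp A^{-1}}$. Unlike the earlier
bounds, the $\mu_k$ are not given by closed formulas. They are approximated
from above by bisection.

Two ideas are borrowed from the theory of Markov decision processes. Testing a
trial value by a forward recursion was used by Wijngaard and Stidham \cite{WS}
for skip-free processes. Building an extremal matrix row by row from a fixed
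point is the usual construction of an optimal policy \cite{Pu}.

\section{Bounds with a parameter for the inverse of Nekrasov matrices}

We begin with notation and three lemmas. From now on $A$ is a Nekrasov matrix,
and
\[ u_i=u_i(A)=\sum_{j>i}|a_{ij}|,\qquad g_i=\frac{h_i}{d_i},\qquad
y_i=\frac{z_i}{d_i},\qquad \gamma=\max_{i\in N}g_i<1 . \]
Thus
\begin{equation}\label{rec}
\sum_{j<i}|a_{ij}|y_j=z_i-1,\qquad \sum_{j<i}|a_{ij}|g_j+u_i=h_i .
\end{equation}
The matrix $G=(D-L)^{-1}U$ is nonnegative and $Ge=g$, so $\nrm G=\gamma<1$.
This gives the known fact that $\cmp A^{-1}=(E-G)^{-1}(D-L)^{-1}\ge0$. We call
a real vector $v$ a \emph{supersolution} for $A$ if $\cmp Av\ge e$.

\begin{lem}\label{lesuper}
If $v$ is a supersolution for a Nekrasov matrix $B$, then
$v\ge\cmp B^{-1}e>0$ and
\[ \nrm{B^{-1}}\le\nrm{\cmp B^{-1}}\le\nrm v . \]
\end{lem}

\begin{proof}
Multiply $\cmp Bv\ge e$ by $\cmp B^{-1}\ge0$, and use Ostrowski's inequality
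$|B^{-1}|\le\cmp B^{-1}$, which holds for every $H$-matrix \cite{Os}.
\end{proof}

Every bound of the form (\ref{beta}) comes from a supersolution.

\begin{lem}\label{lesplit}
Let $M,R,s$ be as in (\ref{beta}) and let $\tau=\beta(M,s)/\nrm s$. Then
\[ v=M^{-1}(e+\tau Rs) \]
is a supersolution for $A$, and $\nrm v\le\beta(M,s)$.
\end{lem}

\begin{proof}
By the definition of $\tau$, we have
$\tau s-v=\tau M^{-1}\cmp As-M^{-1}e\ge0$. Hence
$\cmp Av=e+R(\tau s-v)\ge e$, and $0<v\le\tau s$.
\end{proof}

We attach two classes of matrices $B=[b_{ij}]\in\mathbb C^{n,n}$ to $A$:
\begin{align*}
\mathcal C_1(A)&=\{B:\ |b_{ii}|=d_i,\ h_i(B)=h_i,\ z_i(B)=z_i
\text{ for all }i\},\\
\mathcal C_2(A)&=\{B:\ |b_{ij}|=|a_{ij}|\text{ for all }j\le i,\
u_i(B)=u_i\text{ for all }i\}.
\end{align*}
Then $A\in\mathcal C_2(A)\subseteq\mathcal C_1(A)$, and both classes consist
of Nekrasov matrices. Let $P_i$ be the set of nonnegative vectors
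$(l_1,\ldots,l_{i-1},u)$ such that
\begin{equation}\label{poly}
\sum_{j<i}l_jy_j=z_i-1,\qquad \sum_{j<i}l_jg_j+u=h_i,
\end{equation}
with the additional condition $u=0$ when $i=n$. It is nonempty by (\ref{rec}),
and compact because $y>0$ and $g\ge0$. Induction on $i$ shows that
$B\in\mathcal C_1(A)$ if and only if
\begin{equation}\label{rows}
|b_{ii}|=d_i\quad\text{and}\quad
(|b_{i1}|,\ldots,|b_{i,i-1}|,u_i(B))\in P_i\qquad\text{for all }i\in N .
\end{equation}
So the rows of a matrix in $\mathcal C_1(A)$ can be chosen independently.

Fix a supersolution $v$ for $A$, for instance one given by Lemma
\ref{lesplit}. For $x\in\mathbb R^n$, $x\ge0$, and $t\ge0$, put
\begin{align*}
f_i^{(1)}(x,t)&=\frac1{d_i}\Big(1+\max_{(l,u)\in P_i}
 \Big\{\sum_{j<i}l_jx_j+ut\Big\}\Big),\\
f_i^{(2)}(x,t)&=\frac1{d_i}\Big(1+\sum_{j<i}|a_{ij}|x_j+u_it\Big),\\
f_i^{(3)}(x,t)&=\frac1{d_i}\Big(1+\sum_{j<i}|a_{ij}|x_j
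 +\sum_{j>i}|a_{ij}|\min\{t,v_j\}\Big).
\end{align*}
These functions depend on $x$ only through $x_1,\ldots,x_{i-1}$, and only the
third depends on $v$.

\begin{lem}\label{lef}
Each $f_i^{(k)}$ is positive, continuous and nondecreasing in every variable,
and $f_i^{(3)}\le f_i^{(2)}\le f_i^{(1)}$. Moreover, for $\sigma\ge0$,
\begin{align}
f_i^{(k)}(x+\sigma g,t+\sigma)&\le f_i^{(k)}(x,t)+\sigma g_i,
 &&k=1,2,3,\label{shift}\\
f_i^{(k)}(y+\sigma g,\sigma)&=y_i+\sigma g_i,&&k=1,2.\label{line}
\end{align}
\end{lem}

\begin{proof}
The first sentence follows from the definitions, since
$(|a_{i1}|,\ldots,|a_{i,i-1}|,u_i)\in P_i$. For $k=1,2$, relations (\ref{poly})
and (\ref{rec}) give (\ref{line}), and also (\ref{shift}) with equality. For
$k=3$, use (\ref{rec}) and $\min\{t+\sigma,v_j\}\le\min\{t,v_j\}+\sigma$.
\end{proof}

\begin{definition}\label{test}
Let $k\in\{1,2,3\}$ and $\mu>0$. \emph{Test $k$} sets $m_0=\mu$ and performs
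the following step for $i=1,\ldots,n$. If $f_i^{(k)}(x,0)>m_{i-1}$, it rejects
$\mu$ and stops. Otherwise it sets
\[ m_i=\max\big\{t\in[0,m_{i-1}]:\ f_i^{(k)}(x,t)\le m_{i-1}\big\},\qquad
x_i=f_i^{(k)}(x,m_i). \]
We call $\mu$ \emph{$k$-admissible} if it is not rejected.
\end{definition}

For example, with $c_i=1+\sum_{j<i}|a_{ij}|x_j$, step $i$ of Test 2 checks
that $c_i\le d_im_{i-1}$ and sets
\[ m_i=\min\Big\{m_{i-1},\frac{d_im_{i-1}-c_i}{u_i}\Big\},\qquad
x_i=\frac{c_i+u_im_i}{d_i}, \]
where $m_i=m_{i-1}$ if $u_i=0$. We can now state the new bounds.

\begin{thm}\label{thmain}
Let $A$ be a Nekrasov matrix and let $\mu$ be $k$-admissible for some
$k\in\{1,2,3\}$. Then
\[ \nrm{A^{-1}}\le\nrm{\cmp A^{-1}}\le\mu . \]
If $k=1$ or $k=2$, then $\nrm{B^{-1}}\le\mu$ for every $B\in\mathcal C_k(A)$.
\end{thm}

\begin{proof}
By construction, $\mu=m_0\ge m_1\ge\cdots\ge m_n\ge0$ and $0<x_j\le m_{j-1}$.
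Hence
\begin{equation}\label{tail}
\nrm x\le\mu,\qquad x_j\le m_i\quad\text{whenever }j>i .
\end{equation}
Let $k\in\{1,2\}$ and $B\in\mathcal C_k(A)$. By (\ref{tail}), and by
(\ref{rows}) if $k=1$,
\[ d_ix_i\ge1+\sum_{j<i}|b_{ij}|x_j+u_i(B)m_i\ge1+\sum_{j\ne i}|b_{ij}|x_j . \]
So $x$ is a supersolution for $B$, and Lemma \ref{lesuper} applies. This
includes the case $B=A$.

Let $k=3$ and put $w_j=\min\{x_j,v_j\}$. For $j>i$, (\ref{tail}) gives
$\min\{m_i,v_j\}\ge w_j$. Therefore both $d_ix_i$ and $d_iv_i$ are at least
$1+\sum_{j\ne i}|a_{ij}|w_j$. Thus $w$ is a supersolution for $A$ with
$\nrm w\le\mu$, and Lemma \ref{lesuper} applies again.
\end{proof}

\begin{example}\label{ex1}
Take the matrix
\[ A_4=\begin{bmatrix}5&1&0.2&2\\1&21&1&-3\\2&0.5&6.4&-2\\0.5&-1&1&9
\end{bmatrix} \]
of \cite{Cv,LPGL}. The best value given by Theorem \ref{thLi} is $0.5270$, and
$K=0.5556$. For $\mu=0.45$, Test 2 runs to the end with
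\begin{align*}
(m_1,m_2,m_3)&=(0.3906,\,0.3906,\,0.2641),\\
x&=(0.4500,\,0.1435,\,0.3906,\,0.1955)^T .
\end{align*}
Hence $\nrm{A_4^{-1}}\le0.45$. The value $\mu=0.42$ is rejected at the last
step, where $f_4^{(2)}(x,0)=0.1874>0.1467=m_3$.
\end{example}

\begin{rmk}
The number $m_i$ is a ceiling for the components after the $i$th, and it is
lowered only when row $i$ requires this. By (\ref{line}), $K$ is the least
$\mu$ that Test 2 accepts without ever lowering the ceiling. Example \ref{ex1}
shows that smaller values can be accepted. It remains to find the least
admissible value, and to see whether the greedy choice of the $m_i$ loses
anything. The next section settles both points.
\end{rmk}

\section{The best choice of $\mu$}

We first identify the admissible values and prove that the least one is sharp
for $k=1,2$. We then compare it with the known bounds and show how to compute
it.

\subsection{The optimal value of $\mu$ in Theorem \ref{thmain}}

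For a vector $w\ge0$, put $\hat w_i=\max_{j>i}w_j$ for $0\le i<n$, and
$\hat w_n=0$. Define a map $F_k$ of the nonnegative orthant into itself by
\[ [F_k(w)]_i=f_i^{(k)}(w,\hat w_i),\qquad i\in N . \]

\begin{lem}\label{lefix}
The map $F_k$ has exactly one fixed point $\xi^{(k)}$. If $w\ge0$ and
$F_k(w)\le w$, then $\xi^{(k)}\le w$. Furthermore,
\[ y\le\xi^{(3)}\le\xi^{(2)}\le\xi^{(1)}\le Ke . \]
\end{lem}

\begin{proof}
By Lemma \ref{lef}, $F_k$ is continuous and order preserving, and
$F_3\le F_2\le F_1$. The vector $w^0=y+Kg$ satisfies $w^0\le Ke$ by the
definition of $K$. So $F_k(w^0)\le w^0$ by (\ref{line}). The sequence
$0,F_k(0),F_k(F_k(0)),\ldots$ is nondecreasing, and it is bounded above by
every $w\ge0$ with $F_k(w)\le w$, in particular by $w^0$. Its limit
$\xi^{(k)}$ is a fixed point lying below every such $w$. This gives
$\xi^{(3)}\le\xi^{(2)}\le\xi^{(1)}\le Ke$. Since
$d_i\xi_i^{(3)}\ge1+\sum_{j<i}|a_{ij}|\xi_j^{(3)}$, induction and (\ref{rec})
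give $\xi^{(3)}\ge y$.

Let $w$ be any fixed point, and write $\xi=\xi^{(k)}$ and
$\sigma=\nrm{w-\xi}$. Then $w\ge\xi$ and $\hat w_i\le\hat\xi_i+\sigma$. By
induction on $i$ and (\ref{shift}),
\[ w_i\le f_i^{(k)}(\xi+\sigma g,\hat\xi_i+\sigma)\le\xi_i+\sigma g_i . \]
Hence $\sigma\le\gamma\sigma$, and so $\sigma=0$.
\end{proof}

The next lemma shows that the greedy choice loses nothing.

\begin{lem}\label{legreedy}
If $w\ge0$ and $F_k(w)\le w$, then every $\mu\ge\nrm w$ is $k$-admissible.
\end{lem}

\begin{proof}
Run Test $k$ and put $\sigma_i=m_i-\hat w_i$. Then $\sigma_0=\mu-\nrm w\ge0$.
We prove by induction on $i$ that step $i$ does not reject $\mu$ and that
\begin{equation}\label{ind}
\sigma_i\ge\sigma_{i-1},\qquad x_i\le w_i+\sigma_ig_i .
\end{equation}
Assume this for all steps before the $i$th, and let $\sigma\ge\sigma_{i-1}$.
Then $\sigma\ge0$ and $x_j\le w_j+\sigma g_j$ for all $j<i$. By monotonicity,
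(\ref{shift}) and $F_k(w)\le w$,
\begin{equation}\label{key}
f_i^{(k)}(x,\hat w_i+\sigma)\le f_i^{(k)}(w+\sigma g,\hat w_i+\sigma)
\le w_i+\sigma g_i .
\end{equation}
The number $t=\hat w_i+\sigma_{i-1}$ lies in $[0,m_{i-1}]$, because
$\hat w_i\le\hat w_{i-1}$. Since $w_i\le\hat w_{i-1}$ and $g_i<1$, inequality
(\ref{key}) with $\sigma=\sigma_{i-1}$ yields
\[ f_i^{(k)}(x,0)\le f_i^{(k)}(x,t)\le\hat w_{i-1}+\sigma_{i-1}=m_{i-1}. \]
So step $i$ does not reject $\mu$, and $m_i\ge t$, that is,
$\sigma_i\ge\sigma_{i-1}$. Now (\ref{key}) with $\sigma=\sigma_i$ gives the
second inequality in (\ref{ind}).
\end{proof}

\begin{thm}\label{thopt}
Let $A$ be a Nekrasov matrix and put $\mu_k=\nrm{\xi^{(k)}}$. Then the set of
$k$-admissible values is $[\mu_k,\infty)$, and
\[ \nrm{A^{-1}}\le\nrm{\cmp A^{-1}}\le\mu_3\le\mu_2\le\mu_1\le K . \]
Furthermore,
\begin{equation}\label{sharp}
\mu_1=\max_{B\in\mathcal C_1(A)}\nrm{B^{-1}},\qquad
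\mu_2=\max_{B\in\mathcal C_2(A)}\nrm{B^{-1}} .
\end{equation}
\end{thm}

\begin{proof}
Every $\mu\ge\mu_k$ is $k$-admissible by Lemma \ref{legreedy}. Conversely, let
$\mu$ be $k$-admissible and let $x$ be the output of the test. By
(\ref{tail}), $\hat x_i\le m_i$, so $F_k(x)\le x$. Lemma \ref{lefix} then gives
$\mu_k\le\nrm x\le\mu$. The chain of inequalities follows from Theorem
\ref{thmain} and Lemma \ref{lefix}.

Let $k\in\{1,2\}$ and $\xi=\xi^{(k)}$. By Theorem \ref{thmain}, it suffices
for (\ref{sharp}) to find $B\in\mathcal C_k(A)$ with $\nrm{B^{-1}}=\mu_k$. We
construct row $i$ as follows. If $k=1$, take $(l,u)\in P_i$ attaining the
maximum in $f_i^{(1)}(\xi,\hat\xi_i)$. If $k=2$, take $l_j=|a_{ij}|$ and
$u=u_i$. Put $b_{ii}=d_i$ and $b_{ij}=-l_j$ for $j<i$. If $i<n$, choose one
index $j>i$ with $\xi_j=\hat\xi_i$, put $b_{ij}=-u$, and let the remaining
entries of the row be zero.

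Then $B\in\mathcal C_k(A)$, by (\ref{rows}) when $k=1$. Also $B=\cmp B$, so
$B^{-1}\ge0$. The equation $F_k(\xi)=\xi$ says that $B\xi=e$. Therefore
$\nrm{B^{-1}}=\nrm{B^{-1}e}=\mu_k$.
\end{proof}

\begin{rmk}\label{rebest}
Let $\Phi(A)$ be any upper bound for $\nrm{A^{-1}}$ that holds for all
Nekrasov matrices and depends only on the $d_i$, $h_i$ and $z_i$. Then $\Phi$
is constant on $\mathcal C_1(A)$, so $\mu_1\le\Phi(A)$ by (\ref{sharp}). In
the same way, $\mu_1$ does not exceed either bound of Theorem \ref{thLi} for
any $\lambda>h_1/d_1$. Since $\mu_1$ itself depends only on these data, it is
the best bound of this type. Likewise, $\mu_2$ is the best bound that depends
only on $D$, $L$ and $Ue$.
\end{rmk}

\subsection{Comparison with the known bounds}

We can decide exactly when Theorem \ref{thKo} is already sharp. The same
argument gives a refinement of it in closed form. Put $\Delta_i=d_i-h_i$.

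\begin{thm}\label{thK}
Let $A$ be a Nekrasov matrix and let $I=\{i\in N:\kappa_i=K\}$.

\emph{(I)} $\mu_2=K$ if and only if $u_i=0$ for some $i\in I$.

\emph{(II)} $\mu_1=K$ if and only if some $i\in I$ satisfies
\begin{equation}\label{crit}
h_i\le(z_i-1)\max_{j<i}\frac{h_j}{z_j},
\end{equation}
where the right-hand side is $0$ for $i=1$.

\emph{(III)} We have
\[ \mu_2\le\max\Big\{\kappa_n,\ \max_{i<n}\min\Big\{\kappa_i,\
\max_{j>i}\frac{d_jz_i+u_iz_j}{d_j\Delta_i+u_i\Delta_j}\Big\}\Big\}\le K . \]
\end{thm}

\begin{proof}
Write $\xi=\xi^{(2)}$. Since $\hat\xi_j\le\mu_2$ for all $j$, induction and
(\ref{line}) give $\xi\le y+\mu_2g$. Let $i$ be the last index with
$\xi_i=\mu_2$, so that $\hat\xi_i<\mu_2$. Row $i$ of $\xi=F_2(\xi)$ and
(\ref{rec}) give $d_i\mu_2\le z_i+(h_i-u_i)\mu_2+u_i\hat\xi_i$, that is,
\begin{equation}\label{star}
\Delta_i\mu_2+u_i(\mu_2-\hat\xi_i)\le z_i .
\end{equation}
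In particular, $\mu_2\le\kappa_i$. If $i<n$, take $j>i$ with
$\xi_j=\hat\xi_i$. Then $\mu_2-\hat\xi_i\ge(\Delta_j\mu_2-z_j)/d_j$, and
(\ref{star}) yields
$(d_j\Delta_i+u_i\Delta_j)\mu_2\le d_jz_i+u_iz_j$. This proves (III).

If $\mu_2=K$, then (\ref{star}) and $z_i\le K\Delta_i$ force $u_i=0$ and
$i\in I$. Conversely, let $i$ be any index in $I$ with $u_i=0$. Choose
$B=\cmp B\in\mathcal C_2(A)$ with $b_{ji}=-u_j$ for all $j<i$, and let
$x=B^{-1}e$. The first $i$ equations of $Bx=e$ give successively
$x_j=y_j+g_jx_i$ for $j=1,\ldots,i$. Hence $x_i=\kappa_i=K$, and $\mu_2=K$ by
Theorem \ref{thopt}. This proves (I).

The class $\mathcal C_1(A)$ is the union of the classes $\mathcal C_2(B)$ with
$B\in\mathcal C_1(A)$, and all these $B$ have the same $K$ and $I$. By
(\ref{sharp}), (I) and (\ref{rows}), $\mu_1=K$ if and only if, for some
$i\in I$, the set $P_i$ contains a point with $u=0$. For $i=1$ this means
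$h_1=0$. For $i>1$, as $l\ge0$ varies subject to $\sum_{j<i}l_jy_j=z_i-1$, the
sum $\sum_{j<i}l_jg_j$ fills the interval
\[ \Big[(z_i-1)\min_{j<i}\frac{h_j}{z_j},\
(z_i-1)\max_{j<i}\frac{h_j}{z_j}\Big]. \]
The left endpoint is at most $h_i$, because $P_i$ is nonempty. So $h_i$ lies
in the interval exactly when (\ref{crit}) holds. This proves (II).
\end{proof}

By Remark \ref{rebest}, a bound can be smaller than $\mu_2$ only if it uses
more than $D$, $L$ and $Ue$. The quasi-Nekrasov bound and the scaling bounds
do so, and Test 3 refines them.

\begin{thm}\label{th3}
Let $A$ be a Nekrasov matrix, let $x^*=\cmp A^{-1}e$, and let $v$ be the
supersolution used in Test 3.

\emph{(I)} The vector $\xi^{(3)}$ is a supersolution with
$x^*\le\xi^{(3)}\le v$, and
\[ \nrm{\xi^{(3)}-x^*}\le\gamma\nrm{v-x^*}. \]

\emph{(II)} If $A$ has no zero entry and $v\ne x^*$, then $\xi^{(3)}_i<v_i$
for all $i\in N$.

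\emph{(III)} If $v$ is the vector of Lemma \ref{lesplit}, then
$\mu_3\le\beta(M,s)$. The inequality is strict if $A$ has no zero entry and
$\beta(M,s)>\nrm{\cmp A^{-1}}$.
\end{thm}

\begin{proof}
(I) Write $\xi=\xi^{(3)}$. Since $F_3(v)\le v$, Lemma \ref{lefix} gives
$\xi\le v$. Hence $\xi_j\le\min\{\hat\xi_i,v_j\}\le v_j$ for $j>i$, and
$F_3(\xi)=\xi$ implies
\[ e+U\xi\le(D-L)\xi\le e+Uv . \]
The first inequality says that $\xi$ is a supersolution, so $\xi\ge x^*$. The
second, together with $(D-L)x^*=e+Ux^*$, gives $\xi-x^*\le G(v-x^*)$. Now use
$\nrm G=\gamma$.

(II) Suppose that $J=\{i\in N:\xi_i=v_i\}$ is nonempty. For $i\in J$,
\[ d_iv_i=1+\sum_{j<i}|a_{ij}|\xi_j+\sum_{j>i}|a_{ij}|\min\{\hat\xi_i,v_j\}
\le1+\sum_{j\ne i}|a_{ij}|v_j\le d_iv_i . \]
Equality holds throughout, so $[\cmp Av]_i=1$. As no $a_{ij}$ vanishes, every
$j<i$ belongs to $J$, and $\hat\xi_i\ge v_j$ for every $j>i$. If $i<n$, an
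index $j>i$ with $\xi_j=\hat\xi_i$ therefore belongs to $J$. It follows that
$n\in J$, and then that $J=N$. Thus $\cmp Av=e$, contrary to $v\ne x^*$.

(III) By (I) and Lemma \ref{lesplit}, $\mu_3\le\nrm v\le\beta(M,s)$. Under the
additional hypotheses, the first inequality is strict if $v\ne x^*$, by (II),
and the second is strict if $v=x^*$.
\end{proof}

\begin{rmk}
No bound depending only on $|A|$ can be less than $\nrm{\cmp A^{-1}}$, since
it must also hold for $\cmp A$. By Theorem \ref{th3}(I), we may replace $v$ by
$\xi^{(3)}$ and repeat. The resulting bounds are nonincreasing and converge to
this limit.
\end{rmk}

\subsection{Computing the optimal value}

We use Megiddo's theorem \cite{Me} that a linear program with a fixed number
of variables and $p$ constraints can be solved in $O(p)$ arithmetic
operations.

\begin{thm}\label{thcost}
Let $A$ be a Nekrasov matrix and $k\in\{1,2,3\}$, with $v$ given if $k=3$. One
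run of Test $k$ takes $O(n^2)$ arithmetic operations. With $r$ runs one
obtains a $k$-admissible value $\mu$ such that
\[ \mu_k\le\mu\le\min\big\{K,\ (1-\gamma)^{-1/2^r}\mu_k\big\}. \]
\end{thm}

\begin{proof}
The numbers $h_i$ and $z_i$ cost $O(n^2)$ operations, so it is enough to
perform each step of the test in $O(n)$ operations. For $k=2$ this is done by
the formulas after Definition \ref{test}. For $k=3$, sort the $v_j$ once. The
function $t\mapsto f_i^{(3)}(x,t)$ is piecewise linear with breakpoints among
the $v_j$, and one pass through them gives $m_i$. For $k=1$, linear
programming duality gives
\[ d_if_i^{(1)}(x,t)=1+\min_{a,b\in\mathbb R}
\big\{a(z_i-1)+bh_i:\ ay_j+bg_j\ge x_j\ (j<i),\ b\ge t\big\}, \]
where the constraint $b\ge t$ is omitted for $i=n$. So a value of $f_i^{(1)}$
is found from a linear program in $(a,b)$, and $m_i$ from one in $(a,b,t)$.
Each has $O(n)$ constraints, and Megiddo's theorem applies.

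By Lemma \ref{lefix}, $\mu_k\in[\nrm y,K]$, and $K\le\nrm y/(1-\gamma)$. Test
the geometric mean of the endpoints. If it is admissible, make it the right
endpoint, and otherwise the left one. By Theorem \ref{thopt}, the new interval
contains $\mu_k$. The ratio of the endpoints has been replaced by its square
root. After $r$ runs, take $\mu$ to be the right endpoint.
\end{proof}

\section{Numerical examples}

\begin{example}
We use the six test matrices of \cite{Cv,LPGL}, namely $A_4$ from Example
\ref{ex1} and
\[ A_1=\begin{bmatrix}-7&1&-0.2&2\\7&88&2&-3\\2&0.5&13&-2\\0.5&3&1&6
\end{bmatrix},\quad
A_2=\begin{bmatrix}8&1&-0.2&3.3\\7&13&2&-3\\-1.3&6.7&13&-2\\0.5&3&1&6
\end{bmatrix}, \]
\[ A_3=\begin{bmatrix}21&-9.1&-4.2&-2.1\\-0.7&9.1&-4.2&-2.1\\
-0.7&-0.7&4.9&-2.1\\-0.7&-0.7&-0.7&2.8\end{bmatrix},\quad
A_5=\begin{bmatrix}6&-3&-2\\-1&11&-8\\-7&-3&10\end{bmatrix}, \]
\[ A_6=\begin{bmatrix}8&-0.5&-0.5&-0.5\\-9&16&-5&-5\\-6&-4&15&-3\\
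-4.9&-0.9&-0.9&6\end{bmatrix}. \]
Table \ref{tab} lists the bounds, rounded to four decimals. Its first and last
rows are taken from \cite{LPGL}. For $\mu_3$ we use the vector $v$ of Lemma
\ref{lesplit} with $M=M_Q$ and $s=e$, without repetition.

For $A_2$, $A_3$ and $A_5$ we have $K=\kappa_n$, so $\mu_1=\mu_2=K$ by Theorem
\ref{thK}. For the other three matrices, $\mu_1$ is smaller than the bounds of
Theorems \ref{thLi} and \ref{thKo}. In all six cases $\mu_3<K_Q$.

\begin{table}[htbp]
\centering\small
\begin{tabular}{lcccccc}\hline
Matrix & $A_1$&$A_2$&$A_3$&$A_4$&$A_5$&$A_6$\\\hline
Best of Theorem \ref{thLi}&0.3288&0.6885&0.9676&0.5270&1.4266&0.5702\\
$K$      &0.2632&0.5366&0.9676&0.5556&1.4138&0.4928\\
$K_Q$    &0.2354&0.5366&0.9676&0.3637&1.4138&0.4671\\\hline
$\mu_1$  &0.2505&0.5366&0.9676&0.4380&1.4138&0.4763\\
$\mu_2$  &0.2505&0.5366&0.9676&0.4312&1.4138&0.4762\\
$\mu_3$  &0.2295&0.5234&0.9072&0.3175&1.2976&0.4518\\\hline
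$\nrm{\cmp A^{-1}}$&0.2294&0.5196&0.8759&0.3131&1.1519&0.4474\\
$\nrm{A^{-1}}$     &0.1921&0.2390&0.8759&0.2707&1.1519&0.4474\\\hline
\end{tabular}
\caption{Known and new bounds for $A_1,\ldots,A_6$.}\label{tab}
\end{table}
\end{example}

\begin{example}
The gain can be exponential in $n$. Let $T=\mathrm{tridiag}(-1,2,-1)$ have
order $n\ge4$. Then
\[ y_i=1-2^{-i}\ \ (i\le n),\qquad 1-g_i=2^{-i}\ \ (i<n),\qquad
1-g_n=\tfrac12+2^{-n}, \]
so $T$ is a Nekrasov matrix. Since $[T^{-1}e]_i=i(n+1-i)/2$, we have
\[ n(n+2)/8\le\nrm{T^{-1}}\le(n+1)^2/8 . \]

(I) Here $K=\kappa_{n-1}=2^{n-1}-1$. Row $n-1$ also shows that both bounds of
Theorem \ref{thLi} are at least $2^{n-1}-1$ for every $\lambda$.

(II) Let $i=\lceil n/2\rceil$. From $M_Q^{-1}Te=(D-U)^{-1}D(e-g)$ we get
\[ [M_Q^{-1}Te]_i=\sum_{j\ge i}2^{i-j}(1-g_j)
\le\tfrac43\,2^{-i}+2^{i-n-1}\le3\cdot2^{-n/2}. \]
Since $[M_Q^{-1}e]_i\ge y_i\ge\frac12$, it follows that $K_Q\ge2^{n/2}/6$.

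(III) Let $s_j=(h_j+\varepsilon_j)/d_j$, where all $\varepsilon_j\ge0$ and
$\varepsilon_j\le d_j-h_j$ for $j\ge2$. Take $i=n-2$. Then $s\ge g$ and
$s_i\le1$, so
\begin{align*}
[D^{-1}Ts]_i&\le1-\tfrac12(g_{i-1}+g_{i+1})=5\cdot2^{-n},\\
[(D-L)^{-1}Ts]_i&=s_i-[Gs]_i\le1-g_i+[G(e-g)]_i\\
&=2^{-i}+i\,2^{-i-2}=(n+2)2^{-n}.
\end{align*}
The numbers $\nrm s$, $[D^{-1}e]_i$ and $[(D-L)^{-1}e]_i$ are at least
$\frac12$. Hence, for all such $\varepsilon_j$, the scaling bounds
$\beta(D,s)$ and $\beta(D-L,s)$ are at least $2^{n-2}/(n+2)$ whenever they are
defined.

(IV) Put $w_i=\frac12\big(n(n+1)-i(i-1)\big)$ for $0\le i\le n+1$. This
sequence is nonincreasing, with $w_{n+1}=0$ and $2w_i=1+w_{i-1}+w_{i+1}$ for
$i\in N$. So $w=(w_1,\ldots,w_n)^T$ satisfies $\hat w_i=w_{i+1}$ and
$F_2(w)\le w$. By Lemma \ref{lefix} and Theorem \ref{thopt},
\[ \nrm{T^{-1}}\le\mu_3\le\mu_2\le\frac{n(n+1)}2<4\nrm{T^{-1}} . \]
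Since $1-\gamma=2^{1-n}$, Theorem \ref{thcost} shows that
$\lceil\log_2n\rceil$ runs of Test 2 already give a bound of at most $2\mu_2$.
For $n=20$ the values are
\[ K=524287,\qquad K_Q\approx1227,\qquad\mu_2\approx97.46,\qquad
\nrm{T^{-1}}=55 . \]
\end{example}

\begin{thebibliography}{99}

\bibitem{Cv} L. Cvetkovi\'c, P.-F. Dai, K. Doroslova\v cki, Y.-T. Li, Infinity
norm bounds for the inverse of Nekrasov matrices, Appl. Math. Comput. 219
(2013) 5020--5024.

\bibitem{GLL} L. Gao, C. Li, Y. Li, A new upper bound on the infinity norm of
the inverse of Nekrasov matrices, J. Appl. Math. (2014).

\bibitem{GL} L. Gao, Q. Liu, New upper bounds for the infinity norm of
Nekrasov matrices, J. Math. Inequal. 14 (2020).

\bibitem{Ko1} L.Yu. Kolotilina, On bounding inverses to Nekrasov matrices in
the infinity norm, Zap. Nauchn. Sem. POMI 419 (2013) 111--120; English
translation in J. Math. Sci. 199 (2014) 432--437.

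\bibitem{Ko2} L.Yu. Kolotilina, Bounds for the inverses of generalized
Nekrasov matrices, Zap. Nauchn. Sem. POMI 428 (2014) 182--195.

\bibitem{Ko3} L.Yu. Kolotilina, New classes of nonsingular matrices and upper
bounds for their inverses, Zap. Nauchn. Sem. POMI 482 (2019) 184--200.

\bibitem{LPGL} C. Li, H. Pei, A. Gao, Y. Li, Improvements on the infinity norm
bound for the inverse of Nekrasov matrices, arXiv:1408.5180 (2014).

\bibitem{Me} N. Megiddo, Linear programming in linear time when the dimension
is fixed, J. ACM 31 (1984) 114--127.

\bibitem{OP} H. Orera, J.M. Pe\~na, Infinity norm bounds for the inverse of
Nekrasov matrices using scaling matrices, Appl. Math. Comput. 358 (2019)
119--127.

\bibitem{Os} A. Ostrowski, \"Uber die Determinanten mit \"uberwiegender
Hauptdiagonale, Comment. Math. Helv. 10 (1937) 69--96.

\bibitem{Pu} M.L. Puterman, Markov Decision Processes: Discrete Stochastic
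Dynamic Programming, Wiley, New York, 1994.

\bibitem{Va} J.M. Varah, A lower bound for the smallest singular value of a
matrix, Linear Algebra Appl. 11 (1975) 3--5.

\bibitem{WLZL} S. Wang, X. Liang, Y. Zhou, Z.-H. Lyu, Two infinity norm bounds
for the inverse of Nekrasov matrices, Linear Multilinear Algebra 72 (2024).

\bibitem{WS} J. Wijngaard, S. Stidham Jr., Forward recursion for Markov
decision processes with skip-free-to-the-right transitions, Part I: Theory and
algorithm, Math. Oper. Res. 11 (1986) 295--308.

\end{thebibliography}

\end{document}
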